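\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\newcommand*\dd{\mathop{}\!\mathrm{d}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{The central limit theorem for multimarginal unbalanced optimal transport via one linear estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference for matching by unbalanced optimal transport rests on a central limit theorem for the empirical dual potentials, due to Gunsilius and Xu. This article gives a short proof of that theorem, including the convergence of the algorithm and the validity of the bootstrap. The estimation error solves an exact linear equation, and a sum of squares bounds the inverse of its operator independently of the sample. Beyond the law of large numbers, the only limit theorems used concern the sample mean of one fixed Lipschitz kernel. The proof covers Lipschitz costs, arbitrary compact supports, and every positive penalty term. It also corrects three slips in the original formulas and identifies exactly when the derivative in the limit is invertible.
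\end{abstract}

\section{Introduction}
A matching estimator compares the outcomes of individuals who look alike but were treated differently. The weights in this comparison are computed from the data, so a confidence statement has to account for their sampling error.

\citet{GX} obtain the weights from a multimarginal unbalanced optimal transport problem, where they are explicit functions of the dual potentials. The main result of that paper, its Theorem 1, says that the estimated potentials are asymptotically Gaussian at the parametric rate and can be bootstrapped. Our purpose is to prove this result by elementary means.

\subsection{Existing proofs and their main difficulty}
The population potentials solve an equation $T(\varphi^*)=0$, and their estimates solve an empirical version $\hat T(\hat\varphi)=0$. The usual strategy linearizes $T$. This leaves the remainder
\begin{equation}\label{eq:remainder}
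(\hat T-T)(\hat\varphi)-(\hat T-T)(\varphi^*),
\end{equation}
an empirical process evaluated at an estimated function, which must be shown to be negligible.

Gunsilius and Xu do this through smoothness. They bound derivatives of all orders by the Fa\`a di Bruno formula, prove consistency in every $C^k$-norm, and use entropy bounds to place the potentials in a Donsker class. They then apply general theorems on infinite-dimensional $Z$-estimators and their bootstrap. For the balanced problem, the linearization of \citet{GLN} and the Hadamard differentiability analysis of \citet{GKRS} also rely on smooth costs and Donsker classes of potentials. In return they give convergence in H\"older norms, which we do not pursue.

Two later arguments, also for balanced problems, need less smoothness. \citet{GH} linearize in empirical $L^2$-norms and use $U$-statistics of infinite order to obtain limits for costs and couplings. The closest to ours is that of \citet{GEN}, who prove a central limit theorem for the potentials in the supremum norm with $C^1$ costs. Their method also covers regularizations whose dual is not strongly concave. It controls \eqref{eq:remainder} by a consistency proof, a central limit theorem in an auxiliary H\"older space, and a decomposition of the error into three terms with different compactness properties.

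\subsection{Outline of the proposed proof}
We never form the remainder \eqref{eq:remainder}. Divided differences give an identity
\[
\hat T(\hat\varphi)-\hat T(\varphi^*)=A_N(\hat\varphi-\varphi^*)
\]
with an explicit random linear operator $A_N$. After division by a positive weight, the quadratic form of $A_N$ is a sum of squares. This bounds $A_N^{-1}$ in the supremum norm, which gives consistency and the parametric rate at once. The law of large numbers then gives $A_Nu\to T'(\varphi^*)u$ for each \emph{fixed} $u$, and with bounded inverses that suffices to identify the limit.

The proof therefore needs (i) no derivatives of the potentials, (ii) no Donsker class of potentials and no auxiliary function space, (iii) no separate consistency argument, (iv) no Fredholm theory, and (v) no $Z$-estimator or implicit function theorem. The same estimate inverts $T'$, and the same lines treat the sample and the bootstrap sample. No result of \citet{GX} is used.

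The ingredients have precedents. That stability and pointwise approximation imply convergence is a classical principle of numerical analysis \citep{LR,Anselone}. The linearized balanced multimarginal system was inverted by \citet{CL}, and with quantitative bounds by \citet{CCL}. Concavity that is uniform in the marginals was used for statistical rates by \citet{RS}, and by \citet{APP} in the unbalanced problem. \citet{Belomestny} derives supremum-norm rates from stability with respect to the Sinkhorn residual. Integral mean-value formulas and compactness also appear in the remainder analysis of \citet{GEN}. Our treatment of the algorithm is the standard coordinate ascent argument, as in \citet{Carlier}. What we add is the observation that the exact increments of $\hat T$ all belong to one uniformly invertible family of operators, and the short proof that results.

\section{Potentials of unbalanced optimal transport}
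This section fixes the notation. For background we refer to \citet{CPSV} and \citet{SFVTP}.

\subsection{The dual problem}
Fix $\varepsilon>0$ and probability measures $\mu_1,\dots,\mu_J$, $J\ge2$, with compact supports $\X_j\subset\mathbb R^d$. Let $c$ be a cost function on $\X=\prod_j\X_j$. Potentials are elements of $E=\prod_jC(\X_j)$. All norms of functions are supremum norms, with the maximum taken over components. For $u\in E$ put ${\oplus}u(x)=\sum_ju_j(x_j)$.

The letter $\nu$ denotes a tuple of probability measures $\nu_j$ on $\X_j$, and also their product. A subscript $-j$ or $-ij$ omits the indicated factors from a product. Let $\phi:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous with $\phi(1)=0$, and let $\phi^*(q)=\sup_{p\ge0}\{pq-\phi(p)\}$. The dual problem with marginals $\nu$ is to maximize
\[
F^\nu(\varphi)=-\sum_j\int\phi^*(-\varphi_j)\dd\nu_j-\varepsilon\int(K_\varphi-1)\dd\nu,
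\qquad K_\varphi=\exp\Big(\frac{{\oplus}\varphi-c}{\varepsilon}\Big).
\]
At a maximizer, $K_\varphi\dd\nu$ is the optimal matching.

\subsection{The Sinkhorn system and the IPFP}
Define the following functions of $x_j$:
\[
g_j^\nu(\varphi)=\int K_\varphi\dd\nu_{-j},\qquad
p_j^\nu(\varphi)=\varepsilon\log g_j^\nu(\varphi)-\varphi_j .
\]
The second does not depend on $\varphi_j$. It is the negative of the soft minimum of $c-\sum_{i\ne j}\varphi_i$. We abbreviate the operator $\mathrm{aprox}^\varepsilon_{\phi^*}$ by
\[
a(p)=\argmin_{q\in\mathbb R}\big\{\varepsilon e^{(p-q)/\varepsilon}+\phi^*(q)\big\}.
\]
The generalized Sinkhorn system is $T^\nu(\varphi)=0$, where $T^\nu:E\to E$ has components
\begin{equation}\label{eq:T}
T_j^\nu(\varphi)=\varphi_j+a\big(p_j^\nu(\varphi)\big).
\end{equation}
One iteration of the iterative proportional fitting procedure (IPFP) replaces $\varphi_j$ by $-a(p_j^\nu(\varphi))$, successively for $j=1,\dots,J$. We fix any starting point $\varphi^0\in E$ and write $\varphi^m$ for the result of $m$ iterations.

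\section{Asymptotic statistical properties of the potentials}
Let $\hat\mu_j$ be the empirical measure of $N_j$ observations from group $j$, and let $N=\sum_jN_j$. The bootstrap measure $\tilde\mu_j$ is the empirical measure of $N_j$ draws with replacement from these observations, made independently across groups.

\begin{assumption}\label{ass:sample}
All observations are independent, those in group $j$ have law $\mu_j$, and $N_j/N\to\rho_j>0$.
\end{assumption}
\begin{assumption}\label{ass:cost}
The supports $\X_j$ are compact and $c$ is Lipschitz.
\end{assumption}
\begin{assumption}\label{ass:div}
$\phi^*$ is strictly convex and twice continuously differentiable.
\end{assumption}

These conditions are weaker than those of Gunsilius and Xu, who require convex supports and infinitely differentiable $c$ and $\phi^*$. We allow the interior $(-\infty,b)$ of the domain of $\phi^*$ to have $b<\infty$, as for the Hellinger entropy. Smoothness then has its usual meaning in convex analysis: it holds on $(-\infty,b)$, and ${\phi^*}'(q)\to\infty$ as $q\uparrow b$.

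By definition, $\phi^*$ is nondecreasing, $\phi^*(0)=0$, and $\phi^*(q)\ge q$. Under Assumption \ref{ass:div} it follows that ${\phi^*}'$ is positive and at most $1$ on $(-\infty,0)$, so that $b>0$ and ${\phi^*}'(0)=1$. Hence $q\mapsto q+\varepsilon\log{\phi^*}'(q)$ is an increasing bijection from $(-\infty,b)$ to $\mathbb R$. By the first-order condition its inverse is $a$. Thus $a\in C^1(\mathbb R)$ and
\begin{equation}\label{eq:aprime}
a'=\frac{{\phi^*}'}{{\phi^*}'+\varepsilon{\phi^*}''}\circ a\in(0,1].
\end{equation}

The first result is deterministic. It provides the optimal potentials and shows that the algorithm finds them.

\begin{proposition}\label{prop:ipfp}
Let Assumptions \ref{ass:cost} and \ref{ass:div} hold. For every $\nu$, the map $T^\nu$ has exactly one zero in $E$. This zero is Lipschitz, maximizes $F^\nu$, and is the limit in $E$ of the iterates $\varphi^m$. Moreover, $\|\varphi^m\|\le M$ for a constant $M$ independent of $m$ and $\nu$.
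\end{proposition}

Write $T$, $\hat T$, $\tilde T$ for the maps \eqref{eq:T} with $\nu=\mu,\hat\mu,\tilde\mu$. Let $\varphi^*$ be the zero of $T$, and let $\hat\varphi^m$ and $\tilde\varphi^m$ be the iterates computed from $\hat\mu$ and $\tilde\mu$. Put
\[
Y_j(\varphi)=a'\big(p_j^\mu(\varphi)\big),\qquad R=\operatorname{diag}(\sqrt{\rho_1},\dots,\sqrt{\rho_J}).
\]
The symbol $\rightsquigarrow$ denotes weak convergence, and $o_P$ refers to the joint law of the data and the resampling. A bootstrap statistic \emph{converges conditionally} if the bounded Lipschitz distance between its law given the data and the limit law tends to zero in probability.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:sample}--\ref{ass:div} hold and let $\varepsilon>0$.
\begin{enumerate}
\item[A.] $T$ is Fr\'echet differentiable at every $\varphi\in E$, with
\begin{equation}\label{eq:derivative}
T_j'(\varphi)u=u_j+Y_j(\varphi)\,\frac{\int K_\varphi\sum_{i\ne j}u_i\dd\mu_{-j}}{\int K_\varphi\dd\mu_{-j}} .
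\end{equation}
If ${\phi^*}''>0$, then $T'(\varphi)$ has a bounded inverse. In general, it has one if and only if
\begin{equation}\label{eq:nondeg}
Y_j(\varphi)\equiv1\quad\text{for at most one }j .
\end{equation}
\item[B.] There are deterministic numbers of iterations $m=m(N_1,\dots,N_J)$ such that
\begin{equation}\label{eq:stop}
\|\hat T(\hat\varphi^m)\|+\|\tilde T(\tilde\varphi^m)\|=o_P(N^{-1/2}).
\end{equation}
Suppose that ${\phi^*}''>0$, or only that \eqref{eq:nondeg} holds at $\varphi^*$. Then for any $m$ satisfying \eqref{eq:stop},
\begin{equation}\label{eq:clt}
\Big(\sqrt{N_j}\,(\hat\varphi_j^m-\varphi_j^*)\Big)_{j=1}^J\rightsquigarrow-R\,T'(\varphi^*)^{-1}R^{-1}Z\qquad\text{in }E,
\end{equation}
where $Z$ is the weak limit in $E$ of $\big(\sqrt{N_j}\,(\hat T_j-T_j)(\varphi^*)\big)_{j=1}^J$. This limit exists and is a tight mean-zero Gaussian element.
\item[C.] Under the conditions of part B, $\big(\sqrt{N_j}\,(\tilde\varphi_j^m-\hat\varphi_j^m)\big)_{j=1}^J$ converges conditionally to the limit in \eqref{eq:clt}.
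\end{enumerate}
\end{theorem}

This is Theorem 1 of Gunsilius and Xu, without their restriction $\varepsilon<1$. Convergence in $E$ implies convergence of the processes indexed by smooth test functions $v$ in their statement, because $u\mapsto\big(v\mapsto\sum_j\int u_jv_j\dd\mu_j\big)$ is a bounded linear map into $\ell^\infty$ of any uniformly bounded class of such $v$.

Three formulas differ from the printed ones. First, the definition of $T$ there has a minus sign in front of $a$. The plus sign in \eqref{eq:T} is the one that agrees with the first-order conditions of that paper. Second, the printed derivative has $\varepsilon Y_j$ in place of $Y_j$. Third, the printed limit is $-T'(\varphi^*)^{-1}Z$. That form is correct when the $\rho_j$ are equal, or when every $\sqrt{N_j}$ is replaced by $\sqrt N$, but in general $R$ does not commute with $T'(\varphi^*)$.

Condition \eqref{eq:nondeg} loses nothing, since without it the inverse in the theorem does not exist. The original proof uses ${\phi^*}''>0$ and infers it from strict convexity, which is not quite enough. The exception is narrow. If $Y_j(\varphi^*)\equiv1$, then ${\phi^*}''$ vanishes on the range of $-\varphi_j^*$. On a convex support this range is an interval, hence a point by strict convexity. So in the original setting \eqref{eq:nondeg} can fail at $\varphi^*$ only if two of the potentials are constant.

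\section{Two illustrations}
The following cases satisfy the original assumptions and show that the adjustments above are necessary. The proofs do not use them.

\medskip\noindent\textbf{Case 1.}
Let $J=2$, let both marginals be uniform on $[0,1]$, and take $c(x)=x_2$ and $\phi^*(q)=e^q-1$. Then $a(p)=Yp$ with $Y=1/(1+\varepsilon)$. The zero of $T^\nu$ is
\[
\varphi_1\equiv s,\qquad\varphi_2(x_2)=Y(x_2-s),\qquad s=-\frac{\varepsilon Y}{1-Y^2}\log\int e^{-Yx_2}\dd\nu_2 .
\]
The limit $(V_1,V_2)$ of the left side of \eqref{eq:clt} therefore has a nondegenerate first component and satisfies $V_2=-\sqrt{\rho_2/\rho_1}\,YV_1$. Also $Z_2=0$, because $T_2^\nu(\varphi^*)$ does not depend on $\nu$. This agrees with \eqref{eq:clt}. Omitting $R$ would give $V_2=-YV_1$, and the printed formulas give $V_2=-\varepsilon YV_1$.

\medskip\noindent\textbf{Case 2.}
Keep the marginals, and take $c=0$ and $\phi^*(q)=\int_0^qe^{t^3}\dd t$. This is a smooth and strictly convex conjugate of an entropy function, with ${\phi^*}''(0)=0$. Here $\varphi^*=0$ and $Y_1\equiv Y_2\equiv1$, so $T'(\varphi^*)$ annihilates the constant vector $(1,-1)$.

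\section{Conclusion}
The central limit theorem for the potentials reduces to a bound on one family of linear integral operators. This family contains both the derivative of the population system and the exact increments of the empirical and bootstrap systems. Sampling error then has to be analyzed only at the fixed point $\varphi^*$, which is why a Lipschitz cost suffices in every dimension. Like the original theorem, the result concerns a fixed penalty term. Our constants deteriorate as $\varepsilon\to0$.

\appendix
\section{Proofs}
The constant $C$ may change from line to line. It never depends on $\nu$, $m$ or $N$.

\subsection{Proof of Proposition \ref{prop:ipfp}}
\begin{proof}
Up to terms free of $\varphi_j$, the value $-F^\nu(\varphi)$ is the $\nu_j$-integral of $f_{x_j}(\varphi_j(x_j))$, where
\[
f_{x_j}(t)=\phi^*(-t)+\varepsilon\exp\big((t+p_j^\nu(\varphi)(x_j))/\varepsilon\big).
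\]
The $j$-th update minimizes each $f_{x_j}$, so it cannot decrease $F^\nu$. The updated function inherits the Lipschitz constant of $c$, because $p_j^\nu(\varphi)$ does and $0<a'\le1$.

We first bound the iterates. Since $\|p_j^\nu(\varphi)\|\le J\|\varphi\|+\|c\|$, the functions $-\varphi_j^1$ take values in a compact subset of $(-\infty,b)$ independent of $\nu$. Hence $F^\nu(\varphi^m)\ge F^\nu(\varphi^1)\ge-C$ for $m\ge1$. With $r(t)=\phi^*(-t)+t\ge0$, the inequality $e^t-1\ge t$ gives
\begin{equation}\label{eq:coercive}
0\le\sum_j\int r(\varphi_j^m)\dd\nu_j\le\|c\|-F^\nu(\varphi^m)\le C .
\end{equation}
The convex function $r$ vanishes only at $0$, so $\{r\le C\}$ is bounded. By \eqref{eq:coercive}, each $\varphi_j^m$ takes some value in this set. The Lipschitz bound now gives $\|\varphi^m\|\le M$.

Consequently $f_{x_j}''\ge1/C$ between $\varphi_j^m(x_j)$ and the minimizer $\varphi_j^{m+1}(x_j)$, for $m\ge1$. The update thus raises $F^\nu$ by at least $C^{-1}\int(\varphi_j^{m+1}-\varphi_j^m)^2\dd\nu_j$. The total increase is finite by \eqref{eq:coercive}, so these integrals tend to zero. Immediately after the $j$-th update $T_j^\nu$ vanishes. As $\exp$, $\log$ and $a$ are Lipschitz on the compact ranges involved, the remaining updates of that iteration leave
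\[
\|T_j^\nu(\varphi^{m+1})\|\le C\sum_{i>j}\int|\varphi_i^{m+1}-\varphi_i^m|\dd\nu_i\to0 .
\]
By the Arzel\`a--Ascoli theorem the iterates are relatively compact, and every limit point is a Lipschitz zero of $T^\nu$.

It remains to show that there is only one zero. At a zero, $f_{x_j}'(\varphi_j(x_j))=0$ for all $j$ and $x_j$. So it is a critical point, and hence a maximizer, of the concave functional $F^\nu$. By strict convexity of $\phi^*$, the $j$-th components of two zeros agree $\nu_j$-almost everywhere for every $j$. The two zeros then have the same $p_j^\nu$, and so agree everywhere by \eqref{eq:T}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
We begin with the linear estimate on which all three parts rest.

\begin{lemma}\label{lem:linear}
Let $0<\kappa\le1$. Let $\alpha_j\in C(\X_j)$ and $k\in C(\X)$ take values in $[\kappa,1/\kappa]$, and let $\beta_j\in C(\X_j)$ be nonnegative. Suppose that $\nu_j(\beta_j\ge\kappa)\ge\kappa$ for all $j$ with at most one exception. Then
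\[
(Au)_j=\beta_ju_j+\alpha_j\int k\,({\oplus}u)\dd\nu_{-j}
\]
defines a bijection of $E$, and $\|A^{-1}\|\le C$ with $C$ depending only on $\kappa$ and $J$.
\end{lemma}
\begin{proof}
Multiply by $u_j/\alpha_j$, integrate, and sum:
\[
Q\coloneqq\sum_j\int\frac{u_j(Au)_j}{\alpha_j}\dd\nu_j=\sum_j\int\frac{\beta_j}{\alpha_j}u_j^2\dd\nu_j+\int k\,({\oplus}u)^2\dd\nu .
\]
We claim that $s^2\coloneqq\sum_j\int u_j^2\dd\nu_j\le CQ$. This is immediate if all $\beta_j\ge\kappa$. In general, let $\bar u_j$ and $\sigma_j^2$ be the mean and variance of $u_j$ under $\nu_j$. Since $\nu$ is a product measure,
\[
\sum_j\sigma_j^2+\Big(\sum_j\bar u_j\Big)^2=\int({\oplus}u)^2\dd\nu\le Q/\kappa .
\]
Integrating $\bar u_j^2\le2u_j^2+2(u_j-\bar u_j)^2$ over $\{\beta_j\ge\kappa\}$ gives $\bar u_j^2\le CQ$ for all $j$ but at most one. The bound on $\sum_j\bar u_j$ covers the last index, which proves the claim.

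By the Cauchy--Schwarz inequality $Q\le Cs\|Au\|$, so $s\le C\|Au\|$. The identity
\[
\Big(\beta_j+\alpha_j\int k\dd\nu_{-j}\Big)u_j=(Au)_j-\alpha_j\int k\sum_{i\ne j}u_i\dd\nu_{-j}
\]
now yields $\kappa^2\|u\|\le\|Au\|+Cs$, and hence $\|u\|\le C\|Au\|$.

Replacing $\beta_j$ by $\beta_j+\lambda$ gives the same bound for $A+\lambda\,\mathrm{Id}$, for every $\lambda\ge0$. This operator is invertible for $\lambda>\|A\|$. By the Neumann series it stays invertible when $\lambda$ is lowered to $0$ in steps of at most $1/(2C)$.
\end{proof}

\begin{proof}[Proof of part A]
For a $C^1$ function $f$ on an interval, let $\Delta_f(s,t)=\int_0^1f'(\tau s+(1-\tau)t)\dd\tau$. This function is continuous, and $f(s)-f(t)=\Delta_f(s,t)(s-t)$. Given $\psi,\varphi\in E$, put
\[
k=\Delta_{\exp}\Big(\frac{{\oplus}\psi-c}{\varepsilon},\frac{{\oplus}\varphi-c}{\varepsilon}\Big),\quad
\ell_j=\Delta_{\log}\big(g_j^\nu(\psi),g_j^\nu(\varphi)\big),\quad
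y_j=\Delta_a\big(p_j^\nu(\psi),p_j^\nu(\varphi)\big).
\]
For $u=\psi-\varphi$ we have $p_j^\nu(\psi)-p_j^\nu(\varphi)=\ell_j\int k\,({\oplus}u)\dd\nu_{-j}-u_j$. Therefore
\begin{equation}\label{eq:secant}
T^\nu(\psi)-T^\nu(\varphi)=A^\nu_{\psi,\varphi}(\psi-\varphi),\qquad
(A^\nu_{\psi,\varphi}u)_j\coloneqq(1-y_j)u_j+y_j\ell_j\int k\,({\oplus}u)\dd\nu_{-j}.
\end{equation}
This is the operator of Lemma \ref{lem:linear} with $\beta_j=1-y_j\in[0,1]$ and $\alpha_j=y_j\ell_j$. When $\psi$ and $\varphi$ range over a bounded set, all values of $p_j^\nu$ lie in a compact interval $I$. By \eqref{eq:aprime}, $k$ and $\alpha_j$ are then bounded above and away from zero. These bounds and $I$ do not depend on $\nu$.

Take $\nu=\mu$ and let $\psi\to\varphi$. Then $k$, $\ell_j$, $y_j$ converge uniformly to $K_\varphi$, $1/g_j^\mu(\varphi)$, $Y_j(\varphi)$, so $A^\mu_{\psi,\varphi}\to A^\mu_{\varphi,\varphi}$ in operator norm. By \eqref{eq:secant}, $T$ has the Fr\'echet derivative $A^\mu_{\varphi,\varphi}$, which is \eqref{eq:derivative}.

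If $Y_j(\varphi)\not\equiv1$, then $\mu_j(1-Y_j(\varphi)\ge\kappa)\ge\kappa$ for small $\kappa$, because $Y_j(\varphi)$ is continuous and $\X_j$ is the support of $\mu_j$. So under \eqref{eq:nondeg}, Lemma \ref{lem:linear} gives a bounded inverse. Conversely, if $Y_i(\varphi)\equiv1$ and $Y_j(\varphi)\equiv1$ with $i\ne j$, the kernel contains the vector with $u_i\equiv1$, $u_j\equiv-1$ and all other components zero. Finally, ${\phi^*}''>0$ implies $a'<1$ and hence \eqref{eq:nondeg}.
\end{proof}

From now on $\nu$ stands for either $\hat\mu$ or $\tilde\mu$. We use three standard facts.

\begin{itemize}
\item[(F1)] \emph{For fixed $f\in C(\X)$ and $S\subset\{1,\dots,J\}$, the integral $\int f\dd\bigotimes_{i\in S}\nu_i$ converges in probability to $\int f\dd\bigotimes_{i\in S}\mu_i$, uniformly in the remaining variables.}

Indeed, $\int h\dd\nu_i\to\int h\dd\mu_i$ in probability for bounded measurable $h$, by Chebyshev's inequality (used twice for $\tilde\mu_i$). This proves (F1) for polynomials, which are dense in $C(\X)$.

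\item[(F2)] \emph{Let $B_N$ be random linear operators between separable Banach spaces, with $\|B_N\|\le C$ and $B_Nv=o_P(1)$ for every fixed $v$. Then $B_NV_N=o_P(1)$ for every tight sequence $V_N$.}

Indeed, for $\eta>0$ tightness gives $v_1,\dots,v_L$ such that, for every $N$, $\min_l\|V_N-v_l\|\le\eta$ with probability at least $1-\eta$. On that event $\|B_NV_N\|\le\max_l\|B_Nv_l\|+C\eta$.

\item[(F3)] \emph{Let $D$ and $\Theta$ be compact subsets of Euclidean spaces, and let $f$ be Lipschitz on $D\times\Theta$. Let $P_n$ and $\tilde P_n$ be the empirical and bootstrap measures of $n$ independent draws from a law $P$ on $D$. Then $\sqrt n\int f(x,\cdot)\dd(P_n-P)(x)$ converges weakly in $C(\Theta)$ to a mean-zero Gaussian element, and $\sqrt n\int f(x,\cdot)\dd(\tilde P_n-P_n)(x)$ converges conditionally to the same limit.}

This is the classical limit theorem for a sample mean of Lipschitz functions \citep{JM,GZ}; see \citet[Example 19.7 and Theorem 23.7]{vdV}.
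\end{itemize}

\begin{proof}[Proof of parts B and C]
For fixed sample sizes, Proposition \ref{prop:ipfp} shows that the left side of \eqref{eq:stop} tends to zero as $m\to\infty$, for every realization. So there is a deterministic $m$ for which it exceeds $1/N$ with probability at most $1/N$. This proves the first claim of part B.

Define $W^\nu=(W_1^\nu,\dots,W_J^\nu)$ and a bounded linear map $\Lambda:\prod_iC(\X_{-i})\to E$ by
\[
W_i^\nu=\sqrt N\int K_{\varphi^*}\dd(\nu_i-\mu_i),\qquad
(\Lambda w)_j=\frac{\varepsilon Y_j(\varphi^*)}{g_j^\mu(\varphi^*)}\sum_{i\ne j}\int w_i\dd\mu_{-ij}.
\]
For $J=2$ the last integral is just $w_i$. The kernel $K_{\varphi^*}$ is Lipschitz by Proposition \ref{prop:ipfp}. By (F3) and independence across groups, $W^{\hat\mu}$ converges weakly to a mean-zero Gaussian element $W$, and $W^{\tilde\mu}-W^{\hat\mu}$ converges conditionally to $W$. Conditional convergence implies weak convergence, so $W^\nu$ is tight for both choices of $\nu$.

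Let $m$ satisfy \eqref{eq:stop}, let $\psi$ be the $m$-th iterate computed from $\nu$, and put
\[
A=T'(\varphi^*),\qquad A_N=A^\nu_{\psi,\varphi^*},\qquad U_N=\sqrt N(\psi-\varphi^*),\qquad V_N=-A^{-1}\Lambda W^\nu .
\]
The sequence $V_N$ is tight. Since $\|\psi\|,\|\varphi^*\|\le M$, the bounds stated after \eqref{eq:secant} apply, and in particular $\|A_N\|\le C$. To prove $U_N-V_N=o_P(1)$ we check three requirements:
\begin{itemize}
\item[(i)] $A_NU_N=AV_N+o_P(1)$;
\item[(ii)] $A_N$ is invertible and $\|A_N^{-1}\|\le C$ with probability tending to one;
\item[(iii)] $(A-A_N)u=o_P(1)$ for every fixed $u\in E$.
\end{itemize}

\noindent\emph{Requirement (i):}
Replacing the factors $\mu_i$ by $\nu_i$ one at a time gives
\[
\sqrt N\,(g_j^\nu-g_j^\mu)(\varphi^*)
=\sum_{i\ne j}\int W_i^\nu\dd\Big(\bigotimes_{l<i,\,l\ne j}\nu_l\otimes\bigotimes_{l>i,\,l\ne j}\mu_l\Big)
=\sum_{i\ne j}\int W_i^\nu\dd\mu_{-ij}+o_P(1),
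\]
where the second equality follows from (F1) and (F2). Now $T_j^\nu(\varphi^*)=\varphi_j^*+a(\varepsilon\log g_j^\nu(\varphi^*)-\varphi_j^*)$ and $T(\varphi^*)=0$. The mean value theorem and the uniform continuity of $a'$ on $I$ therefore give
\begin{equation}\label{eq:residual}
\sqrt N\,T^\nu(\varphi^*)=\sqrt N\,(T^\nu-T)(\varphi^*)=\Lambda W^\nu+o_P(1).
\end{equation}
By \eqref{eq:secant} and \eqref{eq:stop}, $A_NU_N=-\sqrt N\,T^\nu(\varphi^*)+o_P(1)$. This proves (i).

\medskip\noindent\emph{Requirement (ii):}
If ${\phi^*}''>0$, then $1-y_j\ge\min_I(1-a')>0$, and Lemma \ref{lem:linear} applies to every realization.

Under \eqref{eq:nondeg} alone, let $\omega(t)=\min_{s\in I}\{1-\Delta_a(s,t)\}$. This function is continuous and nonnegative, and it is positive wherever $a'(t)<1$. By (F1), uniformly on $\X_j$,
\[
1-y_j\ge\omega\big(p_j^\nu(\varphi^*)\big)=\omega\big(p_j^\mu(\varphi^*)\big)+o_P(1).
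\]
If $Y_j(\varphi^*)\not\equiv1$, the continuous function $\omega(p_j^\mu(\varphi^*))$ is positive somewhere. For small $\kappa$ it is then at least $2\kappa$ on a fixed set $G$ with $\mu_j(G)\ge2\kappa$. Since $\nu_j(G)\to\mu_j(G)$ in probability, we get $\nu_j(1-y_j\ge\kappa)\ge\kappa$ with probability tending to one. This covers all $j$ but at most one, so Lemma \ref{lem:linear} applies.

\medskip\noindent\emph{Requirement (iii):}
By (i) and (ii), $\|U_N\|=O_P(1)$, so $\psi\to\varphi^*$ in probability. Together with (F1), this shows that the coefficients $k$, $\ell_j$, $y_j$ of $A_N$ converge uniformly in probability to those of $A$. Applying (F1) to $f=K_{\varphi^*}\cdot({\oplus}u)$ replaces $\nu_{-j}$ by $\mu_{-j}$ in \eqref{eq:secant} and proves (iii).

\medskip
We now combine the three. By (i), (iii) and (F2),
\[
A_N(U_N-V_N)=(A-A_N)V_N+o_P(1)=o_P(1).
\]
By (ii) it follows that $U_N-V_N=o_P(1)$, that is,
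\begin{equation}\label{eq:expansion}
\sqrt N(\psi-\varphi^*)=-A^{-1}\Lambda W^\nu+o_P(1).
\end{equation}

Take $\nu=\hat\mu$ and multiply the $j$-th components by $\sqrt{N_j/N}\to\sqrt{\rho_j}$. Then \eqref{eq:residual} gives $Z=R\Lambda W$, a tight mean-zero Gaussian element, and \eqref{eq:expansion} gives the limit $-RA^{-1}\Lambda W=-RA^{-1}R^{-1}Z$. This proves part B.

For part C, subtract \eqref{eq:expansion} for $\hat\mu$ from \eqref{eq:expansion} for $\tilde\mu$ and rescale in the same way:
\[
\Big(\sqrt{N_j}\,(\tilde\varphi_j^m-\hat\varphi_j^m)\Big)_{j=1}^J=-RA^{-1}\Lambda\big(W^{\tilde\mu}-W^{\hat\mu}\big)+\xi_N,\qquad\xi_N=o_P(1).
\]
The first term on the right converges conditionally to $-RA^{-1}\Lambda W$, because $RA^{-1}\Lambda$ is bounded and linear. The remainder changes the conditional bounded Lipschitz distance by at most $\mathbb E[\min(2,\|\xi_N\|)\mid\text{data}]$, whose expectation tends to zero.
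\end{proof}

\end{document}
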